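# Kissing numbers and the saddle points reached by an iterative method for semi-infinite programming

Claude

*Autonomous unpublished manuscript*

We study the exchange method for the semi-infinite programming (SIP) problem when each finite subproblem is solved to local optimality. The limit may be a saddle point, and we ask how large its Morse index can be. Suppose that the iterates converge, and that the limit has $p$ active indices in $\mathbb R^m$, which are nondegenerate maximizers and have linearly independent constraint gradients. We prove that, whatever the number of variables, the Morse index is at most $p(\tau_m-1)$, where $\tau_m$ is the kissing number of $\mathbb R^m$. For suitable smooth problems and choices of local minimizers it equals $(p-1)(\tau_m-1)$, so no smaller constant can replace the kissing number. A Morse index exponential in $m$ occurs already for polynomial problems with $p=1$ and a nondegenerate limit. For $m=p=1$, a nondegenerate limit with an interior active index satisfies the second order necessary condition with the shift term multiplied by 4, and this factor is best possible.

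*Keywords:* Semi-infinite programming; Exchange method; KKT point; Morse index; Kissing number

## 1. Introduction

This paper concerns the SIP problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le 0,\quad t\in T. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^{n+m}\to\mathbb R$ are of class $C^2$, and the compact set $T\subset\mathbb R^m$ is defined by finitely many $C^2$ inequalities. We write $T(x)=\{t\in T: g(x,t)=0\}$. A feasible point $x^*$ with $T(x^*)=\{t_1^*,\dots,t_p^*\}$ is a KKT point if

$$\nabla f(x^*)+\sum_{i=1}^p u_i\nabla_xg(x^*,t_i^*)=0\quad\text{for some }u_1,\dots,u_p\ge0. \tag{2}$$

The exchange method of Blankenship and Falk [3] replaces (1) by the finite problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le0,\quad t\in T_k, \tag{3}$$

and then adds a most violated index to $T_k$. For nonconvex problems, solving (3) globally is often out of reach. Wu, Li, Qi and Zhou [14] therefore solve only its KKT system. In their rate analysis they suppose that each iterate is a local minimizer of (3) and, separately, that the limit is a strict local minimizer of (1). It is natural to ask how much of the second assumption follows from the first.

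It is well known that local minimizers of approximating problems need not converge to a local minimizer. The standard positive results require the iterates to be minimizers on balls of a fixed radius [8]. The closest work on adaptive discretization is that of Seidel and Küfer, who study limits of stationary points [10] and of local solutions [11] for an accelerated exchange method. We know of no earlier result which, without a fixed radius, bounds the number of directions of negative curvature at the limit independently of $n$. For general discretization methods no such bound exists, even when $m=2$ (Problem 6.3).

In this paper we show that the exchange method has such a bound. Let $\tau_m$ be the kissing number, that is, the largest number of unit vectors in $\mathbb R^m$ with mutual distances at least 1. Thus $\tau_1=2$, $\tau_2=6$, $\tau_3=12$ and $\tau_m\le3^m$ [4]. Let $\iota(m,p)$ be the supremum of the Morse index of the limit, taken over all $n$, all problems and all convergent sequences of local minimizers that the method can generate. The limit is required to have $p$ active indices and to satisfy the standard Conditions A1 and A2 below. We prove that

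$$(p-1)(\tau_m-1)\le\iota(m,p)\le p(\tau_m-1),\qquad \iota(m,1)=2^{\Theta(m)},\qquad \iota(1,p)=p. \tag{4}$$

In particular, $\iota(m,p)/p\to\tau_m-1$ as $p\to\infty$ in every dimension.

Section 2 states the algorithm and proves the upper bound. Section 3 gives the matching lower bound. In section 4, we construct polynomial problems with one active index and an exponentially large Morse index. Section 5 bounds the size of the negative curvature when $m=p=1$. Three explicit problems are worked out in section 6, and section 7 concludes.

## 2. The basic algorithm and the index of its limit

**ALGORITHM 2.1**

*Initial.* Choose a finite set $T_0\subset T$ and put $k=0$.

*Step 1.* Choose any local minimizer $x^k$ of (3).

*Step 2.* Choose a global maximizer $t_k$ of $g(x^k,\cdot)$ on $T$, and put $\delta_k=g(x^k,t_k)$.

*Step 3.* If $\delta_k\le0$, stop. Otherwise put $T_{k+1}=T_k\cup\{t_k\}$, increase $k$ by one and return to Step 1.

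We call an infinite sequence $\{x^k\}$ generated in this way a *run*. In this section we fix a run with $x^k\to x^*$. By uniform continuity,

$$0<\delta_k\le g(x^k,t_k)-g(x^{k+1},t_k)\to0 .$$

Hence $x^*$ is feasible and $T(x^*)\neq\emptyset$.

**CONDITION A1** Every $t\in T(x^*)$ is a nondegenerate maximizer of $g(x^*,\cdot)$ on $T$. That is, linear independence of the active constraints of $T$, strict complementarity and the second order sufficient condition hold at $t$.

**CONDITION A2** The vectors $\nabla_xg(x^*,t)$, $t\in T(x^*)$, are linearly independent.

Condition A1 is the reduction ansatz, and we recall its standard consequences [7]. The set $T(x^*)=\{t_1^*,\dots,t_p^*\}$ is finite. The constraints of $T$ active at $t_i^*$ define a $C^2$ manifold $M_i$ of dimension $m_i\le m$. There are disjoint neighbourhoods $V_i$ of $t_i^*$ in $T$ such that, for $x$ near $x^*$, the function $g(x,\cdot)$ has a unique maximizer $\theta_i(x)$ on $V_i$. The map $\theta_i$ is $C^1$ with values in $M_i$. The function $\varphi_i(x)=g(x,\theta_i(x))$ is $C^2$, and $\nabla\varphi_i(x)=\nabla_xg(x,\theta_i(x))$.

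On $M_i$ we use a chart in which $t_i^*=0$ and $\nabla^2_{tt}g(x^*,t_i^*)=-2I$. In this chart $B_i:=\theta_i'(x^*)=\frac12\nabla^2_{tx}g(x^*,t_i^*)$. For each $\epsilon\in(0,1)$, Taylor's theorem gives

$$(1-\epsilon)\|t-\theta_i(x)\|^2\le\varphi_i(x)-g(x,t)\le(1+\epsilon)\|t-\theta_i(x)\|^2 \tag{5}$$

for all $x$ near $x^*$ and all $t\in M_i$ near $t_i^*$.

If (2) holds, the Hessian of $f+\sum_iu_i\varphi_i$ at $x^*$ is $H+S$, where

$$H=\nabla^2f(x^*)+\sum_iu_i\nabla^2_{xx}g(x^*,t_i^*),\qquad S=2\sum_iu_iB_i^TB_i\succeq0 .$$

The matrix $S$ is the *shift term*. The *Morse index* $\operatorname{ind}(x^*)$ is the number of negative eigenvalues of the form $H+S$ on

$$\mathcal W=\{d: d^T\nabla_xg(x^*,t_i^*)=0,\ i=1,\dots,p\}.$$

It is zero at a local minimizer. A KKT point is *nondegenerate* if A1 and A2 hold, all $u_i$ are positive, and $H+S$ is nonsingular on $\mathcal W$.

Put $E_k=\{t\in T_k:g(x^k,t)=0\}$ and $\tau_0=1$. By compactness, the largest distance from a point of $E_k\cup\{t_k\}$ to $T(x^*)$ tends to zero. Call $k$ a *record* if $\delta_k\le\delta_j$ for all $j<k$. There are infinitely many records. The next lemma uses a packing argument of the kind familiar from Delaunay refinement [9].

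**LEMMA 2.1** *Under Condition A1, every sufficiently large record $k$ satisfies $|E_k\cap V_i|\le\tau_{m_i}$ for $i=1,\dots,p$.*

*Proof* Fix $i$. By compactness there is an $\epsilon\in(0,1)$ such that no $\tau_{m_i}+1$ vectors in $\mathbb R^{m_i}$ have squared norms in $[(1+\epsilon)^{-1},(1-\epsilon)^{-1}]$ and squared mutual distances at least $(1+\epsilon)^{-1}$.

Choose $J$ so that, for all $j\ge J$, estimate (5) applies to $x^j$, and $t_j\in V_i$ implies $t_j=\theta_i(x^j)$. Since $T_J$ is finite, for large $k$ the only possible point of $E_k\cap V_i\cap T_J$ is $t_i^*$. Thus $E_k\cap V_i$ lies in the part of $M_i$ where (5) applies. This settles the case $m_i=0$.

Suppose that $E_k\cap V_i$ has at least two points, and take any two of them, $t$ and $t'$. At most one lies in $T_J$. We may therefore assume that $t'=t_j=\theta_i(x^j)$ and $t\in T_j$, where $J\le j<k$. As $k$ is a record and $g(x^j,t)\le0$,

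$$\varphi_i(x^k)\le\delta_k\le\delta_j\le\varphi_i(x^j)-g(x^j,t)\le(1+\epsilon)\|t-t'\|^2 .$$

Applying (5) at $x^k$ to these two points shows that $\varphi_i(x^k)>0$. It also shows that the vectors

$$\frac{t-\theta_i(x^k)}{\sqrt{\varphi_i(x^k)}},\qquad t\in E_k\cap V_i,$$

have squared norms in $[(1+\epsilon)^{-1},(1-\epsilon)^{-1}]$. By the choice of $\epsilon$, there are at most $\tau_{m_i}$ of them. ∎

The active gradients of (3) may be linearly dependent. We therefore use a second order condition in the form due to Arutyunov [1], and include its penalty proof.

**LEMMA 2.2** *Suppose that Conditions A1 and A2 hold. For all large $k$ there are multipliers $u_t^k\ge0$, $t\in E_k$, whose sum is bounded in $k$, such that*

$$\nabla f(x^k)+\sum_{t\in E_k}u_t^k\nabla_xg(x^k,t)=0. \tag{6}$$

*They can be chosen so that $\nabla^2f(x^k)+\sum_{t\in E_k} u_t^k\nabla^2_{xx}g(x^k,t)$ is positive semidefinite on a subspace $W_k$ that has dimension at least $n-|E_k|$ and is orthogonal to all $\nabla_xg(x^k,t)$, $t\in E_k$.*

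*Proof* By A2 there is a vector $\zeta$ with $\zeta^T\nabla_xg(x,t)\le-1$ for all $x$ near $x^*$, all large $k$ and all $t\in E_k$. Fix such a $k$. Take a small closed ball about $x^k$ on which $x^k$ minimizes $f$ subject to the constraints in $E_k$. Let $y^\nu$ minimize on this ball the $C^2$ function

$$f(x)+\|x-x^k\|^4+\nu\sum_{t\in E_k}\max\{0,g(x,t)\}^3 .$$

Its minimum is at most $f(x^k)$, so $y^\nu\to x^k$ as $\nu\to\infty$. For large $\nu$, its gradient at $y^\nu$ therefore vanishes and its Hessian is positive semidefinite.

Multiplying the gradient by $\zeta$ shows that the numbers $3\nu\max\{0,g(y^\nu,t)\}^2$ have sum at most $\zeta^T\nabla f(x^k)+o(1)$. The rank-one terms which the penalty contributes to the Hessian vanish on the orthogonal complement of $\{\nabla_xg(y^\nu,t):t\in E_k\}$. Along a subsequence, these numbers and these subspaces converge. Their limits are the required $u_t^k$ and $W_k$. ∎

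**THEOREM 2.1** *Let a run converge to a point $x^*$ satisfying Conditions A1 and A2. Then $x^*$ is a KKT point, and $H$ is positive semidefinite on a subspace of $\mathcal W$ whose codimension in $\mathcal W$ is at most $\sum_i(\tau_{m_i}-1)$. Consequently,*

$$\operatorname{ind}(x^*)\le\sum_{i=1}^p(\tau_{m_i}-1)\le p(\tau_m-1).$$

*Proof* For each $i$ with $E_k\cap V_i=\emptyset$, intersect $W_k$ with $\nabla_xg(x^*,t_i^*)^\perp$. The resulting subspace has dimension at least $n-\sum_i\max\{1,|E_k\cap V_i|\}$. By Lemma 2.1, this is at least $n-\sum_i\tau_{m_i}$ for large records.

Along a subsequence of records, these subspaces converge to a subspace $W$, and $\sum_{t\in E_k\cap V_i}u_t^k\to u_i$ for each $i$. Taking limits in Lemma 2.2 gives (2), $W\subset\mathcal W$ and $H\succeq0$ on $W$. Since $\dim\mathcal W=n-p$ and $S\succeq0$, the theorem follows. ∎

## 3. Sharpness of the bound

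Inserting the centre of a kissing configuration destroys it, so a run with a large Morse index must keep building new ones. We let the active indices take turns. A new configuration is built near one of them, while the configurations near the others block the directions of negative curvature.

**THEOREM 3.1** *For every $m\ge1$ and $p\ge2$ there is a problem with $C^\infty$ data and a run converging to a point $x^*$ such that A1 and A2 hold, there are $p$ active indices, all interior to $T$, and*

$$\operatorname{ind}(x^*)=(p-1)(\tau_m-1).$$

*Every $x^k$ is a strict local minimizer of (3), and every $t_k$ is the unique global maximizer in Step 2.*

*Proof* Write $\tau=\tau_m$, and let $v_1,\dots,v_\tau$ be unit vectors with mutual distances at least 1. Let $T$ be the union of $p$ disjoint closed unit balls $T^1,\dots,T^p$. In each ball we measure $t$ from the centre.

*The indices.* For large integers $j$ put

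$$r_j=e^{-\sqrt j},\qquad c_j=4\Big(\sum_{l\ge j}r_l\Big)v_1,\qquad X_j=\{c_j+r_jv_1,\dots,c_j+r_jv_\tau\},$$

and place $X_j$ in the ball $T^i$ with $i\equiv j\pmod p$. Note that $\|c_j-c_{j'}\|\ge4r_{j'}$ for $j'<j$. For a large $J$, let $T_0=X_{J-p}\cup\dots\cup X_{J-1}$. Let $t_0,t_1,\dots$ list the points of $X_J,X_{J+1},\dots$ in this order, and put $T_{k+1}=T_k\cup\{t_k\}$.

Suppose that $t_k\in X_j\subset T^{i_k}$, and put $s_{k,i_k}=t_k$. For $i\ne i_k$, let $j'$ be the member of $\{j-p+1,\dots,j-1\}$ congruent to $i$, and put $s_{k,i}=c_{j'}$. Let $R_{k,i}$ be the distance from $s_{k,i}$ to $T_k\cap T^i$. For $i\ne i_k$ this distance is $r_{j'}$, and it is attained at every point of $X_{j'}$. For $i=i_k$ we have

$$r_j\le R_{k,i_k}\le(4p+2)r_{j-p}.$$

In particular, all $s_{k,i}$ and $R_{k,i}$ tend to zero faster than any power of $1/k$.

Put $\epsilon_k=(k+J)^{-1/3}$. Then $\epsilon_k\ge(\tau(j+1))^{-1/3}$, whereas $r_{j-p}^2/r_j^2=1+O(j^{-1/2})$. If $J$ is large enough, it follows that

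$$(1+\epsilon_k)R_{k,i_k}^2>R_{k,i}^2\quad\text{for all }k\text{ and all }i\neq i_k. \tag{7}$$

*The problem.* Let $\xi^k\in\mathbb R^p$ be $\epsilon_k$ times the $i_k$th unit vector. Take a $C^\infty$ function $\chi$ that is supported in the unit ball of $\mathbb R^p$ and equals 1 near the origin. Put

$$\chi_k(\xi)=\chi\big(3(\xi-\xi^k)/(\epsilon_k-\epsilon_{k+1})\big).$$

The supports of the $\chi_k$ are disjoint and avoid the origin. Their derivatives of each fixed order grow at most polynomially in $k$.

For $i\ne i_k$, choose a $C^\infty$ map $\psi_{k,i}:\mathbb R^m\to\mathbb R^{\tau-1}$ with compact support which sends $X_{j'}$ onto the vertices of a simplex containing 0 in its interior. Scale it so that its derivatives of orders $0,\dots,k$ are bounded by $e^{-k}$. Put $\psi_{k,i_k}=0$, and define

$$\sigma_i(\xi)=\sum_k\chi_k(\xi)s_{k,i},\qquad \Psi_i(\xi,t)=\sum_k\chi_k(\xi)\psi_{k,i}(t),$$

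$$F(\xi)=\sum_k\chi_k(\xi)\Big(\sum_i(1+\xi_i)R_{k,i}^2+e^{-k}\|\xi-\xi^k\|^2\Big).$$

These series converge uniformly with all derivatives. Their sums are therefore $C^\infty$ and vanish to infinite order at $\xi=0$.

The variable is $x=(y,\xi,z)$. Here $y,\xi\in\mathbb R^p$, and $z=(z_1,\dots,z_p)$ ranges over the subspace of $(\mathbb R^{\tau-1})^p$ given by $\sum_iz_i=0$, which has dimension $(p-1)(\tau-1)$. Set

$$f(x)=\sum_iy_i+F(\xi)-\|z\|^2,$$

$$g(x,t)=-y_i-(1+\xi_i)\|t-\sigma_i(\xi)\|^2+z_i^T\Psi_i(\xi,t)\quad\text{for }t\in T^i,$$

and extend $g$ smoothly outside $T$.

*The run.* Let $x^k=(y^k,\xi^k,0)$ with $y_i^k=-(1+\xi_i^k)R_{k,i}^2$. On $T^i$,

$$g(x^k,t)=(1+\xi_i^k)\big(R_{k,i}^2-\|t-s_{k,i}\|^2\big).$$

So $x^k$ is feasible for (3), and by (7) the unique global maximizer is $t_k$.

Let $x$ be feasible for (3) and close to $x^k$, and put $\eta_i=y_i+(1+\xi_i)R_{k,i}^2$. The constraints active at $x^k$ give $\eta_{i_k}\ge0$ and

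$$\eta_i\ge\max_{t\in X_{j'}}z_i^T\psi_{k,i}(t)\ge a\|z_i\|\qquad(i\ne i_k),$$

where $a>0$ depends on $k$. Since $\sum_iz_i=0$, we get $\sum_i\eta_i\ge a\|z\|/2$. For small $z$ it follows that

$$f(x)-f(x^k)=\sum_i\eta_i+e^{-k}\|\xi-\xi^k\|^2-\|z\|^2\ge\frac12\sum_i\eta_i+e^{-k}\|\xi-\xi^k\|^2 .$$

The right side is positive unless $x=x^k$. Thus $\{x^k\}$ is a run of strict local minimizers, and $x^k\to0$.

At $x^*=0$ we have $g(0,t)=-\|t\|^2$ on each ball. Hence A1 and A2 hold, $u_i=1$, $S=0$ and $\mathcal W=\{y=0\}$. The form $H$ is $-2\|z\|^2$, which gives the stated Morse index. ∎

## 4. Polynomial problems with one active index

The preceding construction uses several active indices and nonanalytic data, and its limit has a singular Hessian. We now show that exponential growth in $m$ needs none of these features.

We use the following standard fact. If a KKT point of (3) has $n$ active constraints with linearly independent gradients and positive multipliers, then it is a *strongly unique* local minimizer, that is, a strict local minimizer of order one.

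Write $|c|$ for the Hamming weight of a binary word $c$.

**DEFINITION 4.1** A *code pair* of length $m$ and weight $w\ge1$ consists of a linear code $C\subset\mathbb F_2^m$ and a subcode $C_0$ of index two such that, with $C_1=C\setminus C_0$,

$$|c|\ge w\ \text{ on }C_1,\qquad |c|\ge1.4w\ \text{ on }C_0\setminus\{0\}.$$

Its words of weight $w$ are called *light*.

**LEMMA 4.1** *Suppose that a code pair with $m\ge300w$ has $N$ light words, and that these span $\mathbb R^m$ as 0–1 vectors. Then there is a polynomial problem with $T=[-2,2]^m$, $n=N+1$ and $g$ affine in $x$, together with a convergent run of strongly unique local minimizers. The limit is a nondegenerate KKT point with a single, interior active index and Morse index $N$.*

*Proof* Let $\hat c\in\{\pm1\}^m$ have entries $(-1)^{c_l}$, and let $\circ$ denote the entrywise product. Define $\lambda>1$ by $(\lambda-1)^2(\lambda+2)=4w/m$. Then $\lambda<1.07$, and

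$$\varrho:=m(\lambda^2-1)^2=m(\lambda-1)^2+4\lambda w=\frac{4w(\lambda+1)^2}{\lambda+2}<5.6w .$$

Put $\Lambda_j=\{\lambda^{-j}\hat c:c\in C_{j\bmod2}\}$ and $T_0=\Lambda_0\cup\Lambda_1$. Let $t_0,t_1,\dots$ list $\Lambda_2,\Lambda_3,\dots$ in this order, and put $T_{k+1}=T_k\cup\{t_k\}$.

If $t_k\in\Lambda_j$, then $\Lambda_{j-i}$ consists of the points $\lambda^i\hat e\circ t_k$ with $e\in C_{i\bmod2}$, and

$$\lambda^{2j}\|\lambda^i\hat e\circ t_k-t_k\|^2=m(\lambda^i-1)^2+4\lambda^i|e| .$$

This exceeds $\varrho$ if $i\ge3$, or if $i=0$ and $e\ne0$. For $i=1$ it is at least $\varrho$, with equality exactly for light $e$. For $i=2$ it is at least $\varrho$, with equality exactly for $e=0$. Hence the points of $T_k$ nearest to $t_k$ lie at distance $R_k=\lambda^{-j}\sqrt\varrho$. They are the points $d\circ t_k$ with $d$ in

$$\mathcal D=\{\lambda\hat e:e\text{ light}\}\cup\{\lambda^2\mathbf 1\}.$$

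The affine hull of the points $\lambda\hat e$ is the hyperplane $\mathbf 1^Td=\lambda(m-2w)$, which does not contain $\lambda^2\mathbf 1$. So $\mathcal D$ affinely spans $\mathbb R^m$. Monomials span all functions on a finite set. We can therefore choose a vector $\psi$ of $N-m$ monomials of degree at least two such that the vectors $(1,d,\psi(d))$, $d\in\mathcal D$, form a basis of $\mathbb R^{N+1}$.

Choose weights $\mu_d>0$ with sum 1, so concentrated on $\lambda^2\mathbf 1$ that $K=\sum_d\mu_d\operatorname{diag}(d)\succ I$. For $x=(y,s,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^{N-m}$, define

$$f(x)=y-s^TKs-\|z\|^2-z^T\sum_{d\in\mathcal D}\mu_d\psi(d\circ s),$$

$$g(x,t)=-y+2s^Tt+z^T\psi(t)-\|t\|^2 .$$

Let $x^k=(\|t_k\|^2-R_k^2,\,t_k,\,0)$. Then $g(x^k,t)=R_k^2-\|t-t_k\|^2$, so $x^k$ is feasible for (3) and Step 2 returns $t_k$. The active gradients are

$$\big(-1,\ 2d\circ t_k,\ \psi(d\circ t_k)\big),\qquad d\in\mathcal D .$$

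No entry of $t_k$ vanishes, so these vectors arise from the basis above by an invertible diagonal scaling. Their combination with weights $\mu_d$ is $-\nabla f(x^k)$. Thus $x^k$ is strongly unique.

Finally, $x^k\to0$ and $g(0,t)=-\|t\|^2$. At the limit $u_1=1$, and on $\mathcal W=\{y=0\}$ we have $H+S=\operatorname{diag}(2(I-K),-2I)\prec0$. ∎

The next lemma adapts the divisor class argument of Ashikhmin, Barg and Vlăduţ [2]. The passage to a coset whose words are lighter than those of the subcode is the idea behind the locally dense codes of Dumer, Micciancio and Sudan [5]. We make no attempt to optimize constants.

**LEMMA 4.2** *There is a $\gamma_0>0$ such that, for every sufficiently large integer $w$, some code pair of weight $w$ and length at most $2^{96}w$ has at least $2^{\gamma_0w}$ light words.*

*Proof* Let $q=2^{202}$ and $\Gamma=2^{101i}$ with $i\ge1$. The tower of Garcia and Stichtenoth [6] provides a function field over $\mathbb F_q$ with genus at most $\Gamma$ and at least $(\sqrt q-1)\Gamma$ rational places. By the Hasse–Weil theorem [13], its class number is at most $(1+\sqrt q)^{2\Gamma}\le2^{204\Gamma}$. Put $\ell=2^{100}\Gamma$, and choose distinct rational places $P_0,P_1,\dots,P_\ell$.

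The number of subsets $A\subset\{1,\dots,\ell\}$ of size $100\Gamma$ is at least $(2^{100}/100)^{100\Gamma}\ge2^{9300\Gamma}$. For at least $2^{9096\Gamma}$ of them, the divisors $D_A=\sum_{1\le l\le\ell,\ l\notin A}P_l$ lie in one class. By weak approximation, this class contains a divisor $D$ whose support avoids $P_1,\dots,P_\ell$. For each such $A$, choose a function $\phi_A$ with divisor $D_A-D$. It belongs to the Riemann–Roch space $\mathcal L(D)$, and $(\phi_A(P_1),\dots,\phi_A(P_\ell))$ has support exactly $A$.

Since $\deg D=\ell-100\Gamma$, every nonzero function in $\mathcal L(D)$ has at least $100\Gamma$ nonzero values at these places. Every nonzero function in $\mathcal L_0=\mathcal L(D-45\Gamma P_0)$ has at least $145\Gamma$. The subspace $\mathcal L_0$ has at most $q^{45\Gamma}=2^{9090\Gamma}$ cosets in $\mathcal L(D)$. Hence one coset $\mathcal L_1$ contains at least $2^{6\Gamma}$ of the $\phi_A$, and necessarily $\mathcal L_1\ne\mathcal L_0$.

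The union $\mathcal L_0\cup\mathcal L_1$ is an $\mathbb F_2$-space. Evaluate its functions at $P_1,\dots,P_\ell$, and replace each value $a$ by the binary word $(\operatorname{Tr}_{\mathbb F_q/\mathbb F_2}(ab))_{b\in\mathbb F_q}$, which has weight $q/2$ when $a\ne0$. This gives a code pair of weight $w_0=50q\Gamma$ and length $\ell q\le2^{95}w_0$. It has at least $2^{6\Gamma}$ light words, and the nonzero words of its subcode have weight at least $1.45w_0$.

Given $w$, take the largest $\Gamma$ with $w_0\le w/30$. Then $\Gamma/w$ is bounded below by a positive constant. Repeat every coordinate $\lfloor w/w_0\rfloor$ times. Then append $w-\lfloor w/w_0\rfloor w_0$ coordinates equal to 0 on the subcode and to 1 on its coset. Since $1.45\cdot\frac{29}{30}>1.4$, the result is the required pair. ∎

**THEOREM 4.1** *There is a $\gamma>0$ with the following property. For every sufficiently large $m$, there is a polynomial problem with $T=[-2,2]^m$ and $g$ affine in $x$, and a run of strongly unique local minimizers converging to a nondegenerate KKT point $x^*$ with one active index, such that*

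$$\operatorname{ind}(x^*)=n-1\ge2^{\gamma m}.$$

*Proof* We enlarge the pair of Lemma 4.2 so that its light words span. Let $Q=2^{100}$ and $\pi_r=(Q^{r+1}-1)/(Q-1)$. Suppose first that $m=\pi_r$ with $r$ large, and put $w=\pi_{r-1}$, so that $m=Qw+1$.

Index the coordinates by the points of $\mathbb P^r(\mathbb F_Q)$. Let $C_0'$ and $C_1'$ consist of the binary sums of an even and of an odd number of hyperplanes, respectively, and put $C'=C_0'\cup C_1'$.

A line meets a hyperplane in 1 or $Q+1$ points. It therefore meets the support of a word of $C_i'$ in a number of points of parity $i$, so $C_0'\cap C_1'=\emptyset$. A word of $C_1'$ has weight at least $w$: if some point lies outside its support, each of the $w$ lines through that point meets the support.

A word of $C_0'$ is a sum of $(Q-1)$th powers of linear forms. Serre's inequality [12] states that a nonzero form of degree $e\le Q$ has at most $eQ^{r-1}+\pi_{r-2}$ zeros in $\mathbb P^r(\mathbb F_Q)$. Hence a nonzero word of $C'_0$ has weight at least $2Q^{r-1}\ge1.4w$, and $(C',C_0')$ is a code pair. Counting forms gives

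$$|C'|\le2Q^{\binom{r+Q-1}{Q-1}}=2^{o(w)}\qquad(r\to\infty).$$

The $m$ hyperplanes are light words. They span $\mathbb R^m$, because their Gram matrix is $Q^{r-1}I+\pi_{r-2}\mathbf 1\mathbf 1^T$.

Form a set $\Omega$ by selecting each coordinate independently with probability $1/4$. By Hoeffding's inequality, a given nonzero $c'\in C'$ has more than $0.3|c'|$ ones in $\Omega$ with probability at most $e^{-w/200}$. Likewise, $|\Omega|<m/5$ with probability at most $e^{-m/200}$. For large $r$ we can fix an $\Omega$ for which none of these events occurs.

Since $m/5\ge2^{96}w$, we can place a pair $(C'',C_0'')$ from Lemma 4.2 on coordinates in $\Omega$. For nonzero $c'\in C'$ and $c''\in C''$,

$$|c'+c''|\ge|c''|+0.4|c'|\ge1.4w .$$

Thus the sum $C=C'+C''$ is direct, and it forms a code pair with the subcode $(C_0'+C_0'')\cup(C_1'+C_1'')$. Its light words span $\mathbb R^m$, and there are at least $2^{\gamma_0w}$ of them. Lemma 4.1 now applies.

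For general $m$, use the largest $\pi_r\le m$. Subtract from $g$ the squares of the remaining coordinates of $t$, and set those coordinates to zero in $T_0$. The run and the Morse index are unchanged, and $w\ge m/(2Q^2)$. ∎

## 5. An improvement for one-dimensional index sets

For $m=p=1$, Theorem 2.1 allows one direction of negative curvature. The curvature in that direction is also restricted.

**THEOREM 5.1** *Let $m=1$, and let a run converge to a nondegenerate KKT point whose only active index is interior to $T$. Then $H+4S$ is positive semidefinite on $\mathcal W$. The factor 4 cannot be lowered.*

*Proof* We omit the subscript $i$ and use the chart of section 2. Put $b=\nabla\theta(x^*)$, so that $S=2ubb^T$, and put $R_k=\sqrt{\delta_k}$.

If $|E_k|\le1$ for infinitely many $k$, the proof of Theorem 2.1 along these $k$ gives $H\succeq0$ on $\mathcal W$, and we are done. Otherwise, since $g(x^k,\cdot)$ is strictly concave near 0, for all large $k$ we have $E_k=\{a_k,a_k'\}$ with $a_k<t_k<a_k'$. No point of $T_k$ lies between $a_k$ and $a_k'$. By (5), both are at distance $(1+o(1))R_k$ from $t_k$.

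Let $u^k$ be the sum of the two multipliers in (6), and let $\bar a_k$ be the corresponding weighted mean of $a_k$ and $a_k'$. Then $u^k\to u>0$. Expanding (6) about $t_k$ gives

$$\nabla f(x^k)+u^k\nabla\varphi(x^k)=-2u(\bar a_k-t_k)b+o(R_k),\qquad\varphi(x^k)=R_k^2 .$$

By nondegeneracy, the $C^1$ map $(x,u')\mapsto(\nabla f(x)+u'\nabla\varphi(x),\varphi(x))$ has a nonsingular Jacobian at $(x^*,u)$. Define $v\in\mathcal W$ by $d^T(H+S)v=d^Tb$ for all $d\in\mathcal W$. The inverse function theorem yields

$$x^k-x^*=-2u(\bar a_k-t_k)v+o(R_k).$$

With $\beta=2u\,b^Tv$, it follows that $|t_k|=|\theta(x^k)|\le(|\beta|+o(1))R_k$.

We claim that $|\beta|\ge1/3$. If not, choose $\alpha$ with $|\beta|<\alpha<1/3$. For large $k$ we then have $a_k<0<a_k'$ and

$$|t_k|\le\alpha R_k,\qquad \operatorname{dist}(0,T_k)\ge(1-\alpha)R_k,\qquad \max\{|a_k|,|a_k'|\}\le(1+\alpha)R_k .$$

Since $t_k\in T_{k+1}$, we get $(1-\alpha)R_{k+1}\le\alpha R_k$. Since at least one point of $E_{k+1}$ lies in $T_k$, we get $(1-\alpha)R_k\le(1+\alpha)R_{k+1}$. Multiplying these gives $(1-\alpha)^2\le\alpha(1+\alpha)$, that is, $\alpha\ge1/3$. This proves the claim.

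In particular $b^Tv\ne0$, so $\mathcal W=(\mathcal W\cap b^\perp)\oplus\mathbb Rv$. The two summands are orthogonal for both $H+S$ and $S$.

The subspace $W_k$ of Lemma 2.2 has dimension at least $n-2$. It is orthogonal to $\nabla_xg(x^k,a_k)$ and to

$$\frac{\nabla_xg(x^k,a_k')-\nabla_xg(x^k,a_k)}{a_k'-a_k}\to2b .$$

Hence $W_k\to\mathcal W\cap b^\perp$, and $H\succeq0$ on the first summand. On the second,

$$v^T(H+4S)v=b^Tv+6u(b^Tv)^2=\frac{\beta(1+3\beta)}{2u}\ge0 .$$

Problem 6.1 below shows that the factor is sharp. ∎

## 6. Examples

The following three problems can be checked by hand. In each of them the limit is $x^*=0$, a nondegenerate KKT point with the single active index $t^*=0$.

**Problem 6.1** For $1<\kappa<4$,

$$\min\ y-\kappa s^2\quad\text{s.t.}\quad -y+2st-t^2\le0,\quad t\in[-1,1].$$

This constraint appears in [10, Example 2.1], where the method is observed to act as bisection. Take $T_0=\{1,-\frac12\}$, $t_k=(-\frac12)^{k+2}$ and $x^k=(y^k,s^k)=(-8t_k^2,t_k)$. Then $g(x^k,t)=9t_k^2-(t-t_k)^2$. The active indices in $T_k$ are $-2t_k$ and $4t_k$, with multipliers $(4-\kappa)/6$ and $(2+\kappa)/6$. So $\{x^k\}$ is a run of strongly unique local minimizers.

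On $\mathcal W$ we have $H=-2\kappa$ and $S=2$. The Morse index is 1, and letting $\kappa\uparrow4$ shows that Theorem 5.1 is sharp.

Now take $p$ copies with separate variables on disjoint intervals, and add their objectives. At each iteration, advance a copy with the largest violation. Every copy advances infinitely often, because its violations are positive and tend to zero as it advances. The limit has Morse index $p$. Together with Theorems 2.1, 3.1 and 4.1, this completes the proof of (4).

**Problem 6.2** With $s\in\mathbb R^2$, $y,z\in\mathbb R$ and $\psi(v)=v_1^2-v_2^2+v_1v_2$,

$$\min\ y-\tfrac1{10}\|s\|^2-z^2\quad\text{s.t.}\quad -y-\|t-s\|^2+z\psi(t-s)\le0,\quad t\in[-2,2]^2 .$$

Let $T_0=\mathbb Z^2\cap T$. For $h=1,\frac12,\frac14,\dots$, insert the centres of the 16 squares of the grid $h\mathbb Z^2$ in $[-2h,2h]^2$, and then the midpoints of its 12 edges in $[-h,h]^2$.

Each new point $t_k$ has exactly four nearest points $t_k+v$ in $T_k$. They form a square centred at $t_k$, of circumradius $R_k\ge\|t_k\|/3$. Around this square, the values $\psi(v)$ are nonzero, equal in modulus and alternating in sign. Hence at $x^k=(-R_k^2,t_k,0)$ the four active gradients are independent, and the KKT system holds with the positive multipliers $\frac14+t_k^Tv/(20R_k^2)$.

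This gives a run whose limit has Morse index 3, which exceeds $m=2$. In the direction $z$ we have $H=-2$ and $S=0$. So Theorem 5.1 fails for $m=2$ with any factor in place of 4.

**Problem 6.3** Identify $\mathbb R^2$ with $\mathbb C$. With $y\in\mathbb R$ and $z\in\mathbb C^N$,

$$\min\ y-\|z\|^2\quad\text{s.t.}\quad -y-|t|^2+\operatorname{Re}\sum_{l=1}^Nz_lt^l\le0,\quad|t|\le1 .$$

Here we do not use Step 2. Let $r_k\downarrow0$ strictly, with $r_0<1$. Choose nested finite sets $T_k$ with mesh size tending to zero, such that $T_k$ contains a regular $(2N+1)$-gon on the circle $|t|=r_k$ and no point inside that circle.

At $x^k=(-r_k^2,0)$, the vertices of the polygon give $2N+1$ independent active gradients, and the KKT system holds with equal multipliers. So $x^k$ is strongly unique. Since $\varphi(x)=-y+|z_1|^2/4+o(\|z\|^2)$, the limit has Morse index $2N$, which is arbitrarily large. The bound of Theorem 2.1 is therefore due to the rule by which the indices are chosen.

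## 7. Conclusions

Under Conditions A1 and A2, a convergent run of the exchange method has a limit whose Morse index is bounded independently of the number of variables. The best possible bound per active index is exactly $\tau_m-1$.

The lower bounds are worst-case statements in which the local minimizers are chosen suitably. They do not say that a particular solver will make those choices. We have also not determined $\iota(m,1)$ exactly for $m\ge2$, and it remains open whether generic data allow a smaller bound.
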